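\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\emp}{\mathbf{0}}
\newcommand{\re}{\rho_\epsilon}
\newcommand{\rt}{\rho_\tau}
\newcommand{\Be}{B_\epsilon}
\newcommand{\Bt}{B_\tau}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Dynamic pseudo-conservation in a partially fluid, partially lossy queue: general job sizes and rates of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a single server shared by two Poisson streams: \emph{eager} jobs, which are either blocked or served at once at a guaranteed minimum rate, and \emph{tolerant} jobs, which queue for the remaining capacity. The eager policy may change with the tolerant occupancy. Chaudhary, Kavitha and Nair made the eager jobs $n$ times shorter and $n$ times more frequent. They showed that, as $n\to\infty$, the eager policies affect performance only through their standalone blocking probabilities. They assume exponential tolerant sizes and, unless eager sizes are also exponential, that all eager jobs are discarded whenever the tolerant occupancy changes.

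We prove this law for arbitrary size distributions with finite means, with or without discarding. The tolerant class may use any work-conserving discipline based on the order, sizes and attained service of its jobs, and its load need be bounded below one only at large occupancies. Our error bounds are uniform over schedulers with a common minimum rate and stability margin. If tolerant sizes have a second moment, the errors in the occupancy distribution and the blocking probability are $O(E[B\min(B/n,1)])$, where $B$ is the unscaled eager size. If eager sizes have a second moment and tolerant sizes a third, the error in the mean occupancy is $O(1/n)$. Examples attain these orders. We also extend the Pareto-completeness of threshold policies to general tolerant sizes under processor sharing and, given second moments, to finite $n$ up to a vanishing error.
\end{abstract}

\section{Introduction}

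This paper concerns a server that is a loss system for one class of customers and a queue for another. \emph{Eager} customers must start service on arrival or be turned away, and their performance is measured by the blocking probability. \emph{Tolerant} customers wait and use the capacity that the eager class leaves. A dynamic scheduler selects an eager sub-policy for each value of the tolerant occupancy, so each class affects the service of the other.

Chaudhary, Kavitha and Nair \cite{CKN} analysed this system in the short-frequent-jobs (SFJ) limit, where the eager class is sped up by a factor $n\to\infty$. Their main result \cite[Theorems 1--4]{CKN} is a \emph{dynamic pseudo-conservation law}. If sub-policy $j$ has blocking probability $P_{B_j}$ in isolation and $\re$ is the offered eager load, then in the limit the tolerant queue is served at speed $1-\re(1-P_{B_j})$ while it holds $j$ jobs. The result gives no rate of convergence, and it assumes that
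\begin{itemize}
\item tolerant sizes are exponential, and tolerant jobs are served one at a time without regard to size;
\item eager sizes have a finite second moment;
\item eager sizes are exponential, or else all eager jobs are flushed at each tolerant arrival and departure;
\item the tolerant load is bounded below one at every occupancy.
\end{itemize}

We remove the first three restrictions and require the fourth only at large occupancies. We retain Poisson arrivals and a minimum service rate for admitted eager jobs. Both size distributions need only finite means, and the tolerant discipline may be pre-emptive and size-based, as shortest remaining processing time (SRPT) is. It may not consult real time or the eager state.

Theorems~\ref{thm:tol} and~\ref{thm:eager} also bound the error, uniformly over schedulers with a common minimum rate and stability margin. For example, the mean tolerant occupancy is within $O(1/n)$ of its limit if eager sizes have two moments and tolerant sizes have three, which covers the whole setting of \cite{CKN}. Theorem~\ref{thm:sharp} shows that this order cannot be improved and that the eager moment condition is necessary. When the limit queue has product form, the uniformity lets us carry the Pareto-completeness of threshold policies from the limit to finite $n$, up to errors of the same order (Theorem~\ref{thm:pareto}).

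Following a discussion of earlier work, Section~\ref{sec:model} defines the model. Section~\ref{sec:perf} states the main theorems and the steps of their proof, Section~\ref{sec:pareto} treats the Pareto frontier, and Section~\ref{sec:end} concludes. The appendices contain the proofs.

\subsection*{Related Literature}

The closest work is \cite{CKN}. Static schedulers, whose eager policy ignores the tolerant queue, were studied earlier in \cite{KS,KNS}. For static limited processor sharing with exponential sizes, the explicit bounds of Kavitha and Sinha \cite{KS} already imply an $O(1/n)$ error in the mean sojourn time. A similar separation of time scales is used for streaming and data traffic in \cite{DPR}.

There is a large literature on averaging. It includes expansions for two-time-scale Markov chains \cite{YZ}, limit theorems for fully coupled piecewise deterministic processes \cite{FGR} and for jump processes driven by fast dynamics \cite{KSV}, and expansions of invariant measures of Markov-modulated differential equations \cite{MS}. Quantitative bounds for additive functionals modulated by an independent finite chain appear in \cite{AC}. An error of order $1/n$ is familiar from smooth or finite-state models. We know of no result of this kind that covers the present system. Here the fast process may be heavy-tailed and depends on the slow one, the slow state has unbounded dimension, and the discipline is only measurable.

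We compare steady states through the Poisson equation of the limit system, as in \cite{Gur,BDF}. The domination of the eager class by an $M/G/\infty$ queue comes from \cite[Appendix B.1]{CKN}, and Lemma~\ref{lem:G} is a variant of Makowski's geometric-sum description of its busy period \cite{Mak}. The two main new ingredients are an averaging estimate for merely measurable functions of the cumulative service (Lemma~\ref{lem:avg}), proved by a renewal coupling of the classical kind \cite{Lin}, and a Lyapunov function that serves for all the tolerant disciplines at once (Lemma~\ref{lem:lyap}).

\section{System Description}\label{sec:model}

The server has unit speed. Eager jobs ($\epsilon$-jobs) arrive as a Poisson process of rate $\re n$ and have sizes distributed as $\Be/n$, where $E[\Be]=1$. The scale $n\ge1$ is called $\mu_\epsilon$ in \cite{CKN}. Tolerant jobs ($\tau$-jobs) arrive as a Poisson process of rate $\lambda$ and have sizes distributed as $\Bt$, with $\rt:=\lambda E[\Bt]<\infty$. Sizes are positive, and all these inputs are independent. Each job may carry an independent random mark, which allows randomized decisions. All rules are measurable and are assumed to determine the evolution uniquely. The system starts empty.

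We write $N(t)$ for the tolerant occupancy, $s(t)\in[0,1]$ for the capacity left by the eager jobs, and $\beta(t)$ for the conditional probability that an eager job arriving at time $t$ would be refused.

\subsection{Dynamic schedulers}

\noindent\textbf{$\epsilon$-schedulers:} Sub-policy $j$ is in force while $N(t)=j$.
\begin{enumerate}
\item[\textbf{E}.1] A sub-policy chooses admissions and service rates from the marks, ages, sizes and residual sizes of the eager jobs present, the last three measured in units of $1/n$. The rule is the same for all $n$. Admission may use the mark of the arriving job, but not its size.
\item[\textbf{E}.2] Every eager job present is served at a rate of at least $c_{\min}>0$.
\item[\textbf{E}.3] An admitted job stays until it is complete, except that any subset of the eager jobs, chosen from the current state, may be dropped when $N$ changes. Dropped jobs count as blocked.
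\end{enumerate}

\noindent\textbf{$\tau$-schedulers:} The \emph{work clock} of a tolerant busy period is the total service given to tolerant jobs since that period began. The \emph{tolerant state} $z$ is $\emp$ if the tolerant queue is empty. Otherwise it records the work clock and, in order of arrival, the size, mark and work-clock arrival time of each job of the current busy period.
\begin{enumerate}
\item[\textbf{T}.1] While $N(t)>0$, the tolerant class uses all of the capacity $s(t)$.
\item[\textbf{T}.2] The residual sizes are functions of $z$, the same for all $n$. They are non-negative, do not increase with the work clock, and add up to the total size that has arrived in the busy period minus the work clock. An arrival adds a job at its full size and changes no other residual size. A job leaves when its residual size reaches zero.
\end{enumerate}

Let $Z(t)$ be the tolerant state at time $t$. Let $N(z)$ and $W(z)$ be the occupancy and the workload in state $z$, and put $w(z)=1+N(z)+W(z)$. We write $z\oplus b$ for the state after an arrival of size $b$, suppressing its mark. We write $\psi_uz$ for the state after $u$ further units of service with no arrival; thus $\psi_uz=\emp$ for $u\ge W(z)$.

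\subsection{$\tau$-static schedulers and background}

Say that an eager arrival at time $t$ with size $b$, admitted or not, \emph{covers} $[t,t+b/c_{\min})$. A time covered by no arrival is \emph{clear}. By \textbf{E}.2, no eager job is present at a clear time, whatever the scheduler does.

The covered periods are the busy periods of an $M/G/\infty$ queue with load $\theta=\re/c_{\min}$. They are i.i.d.\ and alternate with independent exponential clear periods of rate $\re n$. The fraction of clear time is $e^{-\theta}$, so the length $G$ of a covered period satisfies
\begin{equation}\label{eq:EG}
1+\re nE[G]=e^{\theta}.
\end{equation}

Suppose that sub-policy $j$ is used in isolation, that is, at all times and without drops. Its standalone blocking probability $P_{B_j}$ is the time average of $\beta$ and does not depend on $n$. Admission ignores the arriving size, and all admitted work is served. Hence the time average of $s$ is
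\[
\nu_j=1-\re(1-P_{B_j})\ \ge\ \nu_*:=e^{-\theta}.
\]
Our stability assumption is the following.
\begin{enumerate}
\item[\textbf{S}] There are an integer $J\ge0$ and a number $\gamma>0$ such that $\nu_j\ge\rt+2\gamma$ for all $j>J$.
\end{enumerate}
From now on, a \emph{scheduler} is one that satisfies \textbf{E}.1--3, \textbf{T}.1--2 and \textbf{S}.

\subsection{Some example models}

The capacity division and limited processor sharing sub-policies of \cite{CKN} satisfy \textbf{E}.1--2. Assumption \textbf{E}.3 allows both the flushing rule of \cite{CKN} and the rule that never drops a job. Assumption \textbf{T}.2 covers first come first served (FCFS), last come first served (LCFS) with or without pre-emption, random order, processor sharing (PS), least attained service and SRPT. Every serial, size-blind discipline gives the same occupancy law as FCFS, because each size can be sampled when its service starts. The models of \cite[Theorems 1--4]{CKN} are therefore included, with $J=0$.

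\section{Performance Characterization under the SFJ limit}\label{sec:perf}

\subsection{State-dependent service rate $M/G/1$ queue}

The \emph{limit system} has the same tolerant arrivals, sizes and discipline, no eager jobs, and speed $\nu_j$ at occupancy $j$. Let $\pi=(\pi_j)$ be its long-run occupancy distribution, whose existence is part of Theorem~\ref{thm:tol}. For FCFS, this queue is analysed in \cite{AB}. In two cases,
\begin{equation}\label{eq:product}
\pi_j=\frac{h_j}{\sum_{k\ge0}h_k},\qquad h_j=\prod_{i=1}^j\frac{\rt}{\nu_i}.
\end{equation}
The first case is that of exponential tolerant sizes and a size-blind discipline, where $N$ is a birth--death process. The second is that of PS or pre-emptive LCFS with any size distribution of finite mean. There \eqref{eq:product} is the insensitivity theorem for symmetric queues, which holds whenever $\sum_kh_k<\infty$; see \cite[Section 3.3]{Kelly} and \cite{Zac}. We call these the \emph{product-form cases}. The proofs of Theorems~\ref{thm:tol} and~\ref{thm:eager} do not use \eqref{eq:product}.

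\subsection{Main results}

Let $\pi^n_j$ be the long-run fraction of time with $N(t)=j$ at scale $n$, and let $P_B^n$ be the long-run fraction of eager jobs that are blocked. The means of $\pi^n$ and $\pi$ are denoted by $E^n[N]$ and $E^\infty[N]$. Call an integer $p\ge1$ \emph{admissible} if $E[\Be^p]+E[\Bt^p]<\infty$; thus $p=1$ is always admissible. Define
\[
\delta=\delta(n)=E\big[\Be\min(\Be/n,1)\big],\qquad
\Err_p(n)=E\big[\Bt^p\min(\delta\Bt,1)\big].
\]
For admissible $p$, both tend to zero by dominated convergence.

Throughout, $C$ denotes a finite constant that depends only on $\lambda,\re,c_{\min},J,\gamma,p$ and the two size distributions. The threshold $n_0$ depends on the same data other than $p$. Neither depends on $n$ or on any further feature of the scheduler. Note that $\delta\le1$, $1/n\le C\delta$ and $\delta\le C\Err_p(n)$.

\begin{thm}\label{thm:tol}\textbf{[Tolerant occupancy]}
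For every scheduler and every $n\ge n_0$, the long-run distributions $\pi^n$ and $\pi$ exist almost surely and are deterministic. For every admissible $p$,
\[
\sum_{j\ge0}(1+j)^{p-1}\,|\pi^n_j-\pi_j|\ \le\ C\,\Err_p(n).
\]
\end{thm}

\begin{thm}\label{thm:eager}\textbf{[Eager blocking probability]}
For every scheduler and every $n\ge n_0$, the limit $P_B^n$ exists almost surely, and\footnote{The sum in the statement of \cite[Theorem 3]{CKN} starts at $j=1$; the proof there includes the term $j=0$.}
\[
|P_B^n-P_B^\infty|\le C\,\Err_1(n),\qquad\text{where}\quad P_B^\infty=\sum_{j\ge0}P_{B_j}\pi_j .
\]
\end{thm}

\noindent\textbf{Dynamic Pseudo Conservation:} Once the tolerant discipline is fixed, the limiting performance of both classes depends on the eager sub-policies only through $(P_{B_j})_{j\ge0}$. Finite means suffice for convergence of the blocking probability and of the occupancy distribution in total variation. Finite second moments suffice for convergence of the mean occupancy, and hence, by Little's law, of the mean sojourn time.

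If $E[\Bt^{p+1}]<\infty$, then $\Err_p(n)\le C\delta$. If $E[\Be^2]<\infty$, then $\delta\le C/n$. In particular,
\[
|E^n[N]-E^\infty[N]|+|P_B^n-P_B^\infty|\le C/n
\qquad\text{if}\quad E[\Be^2]+E[\Bt^3]<\infty .
\]
The next theorem gives lower bounds. We write $a\asymp b$ if $a/b$ lies between two positive constants for all large $n$.

\begin{thm}\label{thm:sharp}\textbf{[Sharpness]}
Let $\rt<1$. There are schedulers $\phi_0$ and $\phi_1$, which never drop an admitted job, such that the following hold for every eager size distribution.
\begin{enumerate}
\item[(i)] Under $\phi_0$, $\pi_0-\pi_0^n\asymp\delta$.
\item[(ii)] Under $\phi_0$, if $p\ge2$ and $E[\Be^p]=\infty$, then $\sum_jj^{p-1}\pi^n_j=\infty$ for all $n\ge n_0$.
\item[(iii)] Under $\phi_1$ with exponential tolerant sizes, $P_B^n-P_B^\infty\asymp\delta$. If also $E[\Be^2]<\infty$, then $E^n[N]-E^\infty[N]\asymp1/n$.
\end{enumerate}
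\end{thm}

By (i), the order of the bound in Theorem~\ref{thm:tol} is attained whenever $E[\Bt^{p+1}]<\infty$. By (ii), its eager moment condition cannot be weakened. Theorems~\ref{thm:tol}, \ref{thm:eager} and~\ref{thm:sharp} are proved in Appendices~\ref{app:tol}, \ref{app:eager} and~\ref{app:sharp}, respectively.

\subsection{Analysing tolerant performance under the SFJ limit}\label{sec:steps}

In this subsection $p$ is any admissible integer. The first two lemmas concern the eager class alone and are proved in Appendix~\ref{app:coupling}.

\begin{lemma}\label{lem:G}\textbf{[Covered periods]}
$nE[G^p\min(G,1)]\le C\delta$.
\end{lemma}

\begin{lemma}\label{lem:avg}\textbf{[Averaging in the work clock]}
Run sub-policy $j$ in isolation from a clear time $0$, and put $\Omega(t)=\int_0^ts(v)\,dv$. Let $\xi$ be either $s-\nu_j$ or $\beta-P_{B_j}$. For every measurable $g:[0,\infty)\to[-1,1]$,
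\[
\Big|E\int_0^\infty e^{-\lambda t}g(\Omega(t))\,\xi(t)\,dt\Big|\le C\delta .
\]
\end{lemma}

Since $g$ need not be continuous, we need no continuity of the tolerant discipline.

Call a measurable function $V$ of the tolerant state \emph{regular} if it comes with a measurable function $DV$ such that, for all $z$ and $u\ge0$,
\[
V(\psi_uz)-V(z)=\int_0^uDV(\psi_vz)\,dv .
\]
The generator of the limit system is
\[
\A V(z)=\nu_{N(z)}DV(z)+\lambda\I V(z),\qquad \I V(z)=E[V(z\oplus\Bt)]-V(z).
\]

We divide time into \emph{steps}. Let $E_z$ refer to the system started at a clear time $0$ in tolerant state $z$. Let $\eta$ be the first time at which $N$ changes. The first step ends at $\sigma$, the first clear time in $[\eta,\infty)$. Repeating this construction gives times $0=\sigma_0<\sigma_1=\sigma<\sigma_2<\cdots$. The eager input starts afresh at each $\sigma_k$, so $Z_k=Z(\sigma_k)$ is a Markov chain, with or without flushing.

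Let $A$ and $B'$ be the time and the size of the first tolerant arrival. Put $H=\sigma-\eta$, and let $Q$ be the sum of $1+b$ over the sizes $b$ of the tolerant jobs that arrive in $(\eta,\sigma]$. With $\Xi=2+A+B'+H+Q$, we have
\begin{equation}\label{eq:crude}
\sigma\le\Xi,\qquad w(Z(t))\le w(z)\,\Xi\quad(0\le t\le\sigma).
\end{equation}

\begin{lemma}\label{lem:step}\textbf{[One step]}
Let $V$ be regular with $|V|+|DV|\le w^p$. For every $z$,
\begin{enumerate}
\item[(i)] $E_z[H^p+Q^p]\le C\delta$, $\ E_z[\Xi^p]\le C$, and $E_z[\Xi^p\min(\delta\Xi,1)]\le C\Err_p(n)$;
\item[(ii)] $\big|E_z\big[V(Z(\eta))-V(z)-\int_0^\eta\A V(Z(t))\,dt\big]\big|\le C\delta\sup_{u\ge0}|DV(\psi_uz)|$;
\item[(iii)] $E_z\big[|V(Z(\sigma))-V(Z(\eta))|+\int_\eta^\sigma w(Z(t))^{p-1}dt\big]\le C\delta\,w(z)^p$.
\end{enumerate}
\end{lemma}

Under \textbf{S}, the workload can drift upwards while few jobs are present, even if those jobs are very large. The next lemma provides a substitute for the workload.

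\begin{lemma}\label{lem:lyap}\textbf{[A common Lyapunov function]}
There is a regular function $\Lambda$ with
\[
W\le\Lambda\le CW,\qquad -C\le D\Lambda\le0,\qquad 0\le\Lambda(z\oplus b)-\Lambda(z)\le Cb,
\]
such that $\A\Lambda(z)\le-\gamma$ for all $z\ne\emp$.
\end{lemma}

Put $\kappa=\gamma/(2\lambda)$ and $U=\Lambda+\kappa N$. Then $U(\emp)=0$, and $w/C\le U\le Cw$ at every other state. Define
\[
\ell=\min\{k\ge1:Z_k=\emp\},\qquad T=\sigma_\ell,\qquad
\ell'=\min\{k\ge1:Z_k=\emp\text{ or }U(Z_k)>1/\delta\}.
\]
In the limit system, define $\ell$ and $T$ in the same way, with $\sigma=\eta$ and $H=Q=0$.

\begin{lemma}\label{lem:drift}\textbf{[Stability]}
There is $n_0$ such that, for $n\ge n_0$,
\begin{enumerate}
\item[(i)] $E_z[\ell]\le Cw(z)$ and $E_z\int_0^Tw(Z(t))^{p-1}dt\le Cw(z)^p$ for every $z$;
\item[(ii)] $E_\emp\big[w(Z_{\ell'})^p\ind{Z_{\ell'}\ne\emp}\big]+\delta\,E_\emp\sum_{k<\ell'}w(Z_k)^p\le C\Err_p(n)$.
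\end{enumerate}
Part (i) also holds for the limit system.
\end{lemma}

Lemmas~\ref{lem:step}--\ref{lem:drift} are proved in Appendix~\ref{app:tol}. To obtain Theorem~\ref{thm:tol}, we apply Lemma~\ref{lem:step} to a solution of the Poisson equation of the limit system and add up the errors until step $\ell'$. Stopping at $\ell'$ instead of $\ell$ is what avoids moments of order $p+1$.

\section{Pareto frontier}\label{sec:pareto}

Fix a family of sub-policies with a common $c_{\min}$ whose standalone blocking probabilities fill an interval $[\underline d,\bar d]$. Following \cite{CKN}, the \emph{threshold policy} $(L,d)$, with $1\le L\le\infty$ and $d\in[\underline d,\bar d]$, has $P_{B_j}=\underline d$ for $j<L$, $P_{B_L}=d$, and $P_{B_j}=\bar d$ for $j>L$.

By \cite[Theorem 6]{CKN}, these policies span the limiting Pareto frontier of blocking probability and mean occupancy, for exponential tolerant sizes and sub-policies that are each stable on their own. The next result covers both product-form cases, allows overload at small occupancies, and compares whole distributions. It also applies before the limit.

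\begin{thm}\label{thm:pareto}\textbf{[Pareto-complete family]}
Consider a product-form case. For every scheduler $\phi$ built from the given family, there is a threshold scheduler $\phi^*$, independent of $n$, with the following properties.
\begin{enumerate}
\item[(i)] $P_B^\infty(\phi^*)\le P_B^\infty(\phi)$, and $\pi(\phi^*)$ is stochastically no larger than $\pi(\phi)$.
\item[(ii)] If $E[\Be^2]+E[\Bt^2]<\infty$, then for all $n\ge n_1$,
\[
P_B^n(\phi^*)\le P_B^n(\phi)+C_1/n,\qquad
E^n_{\phi^*}[N]\le E^n_\phi[N]+C_1\Err_2(n).
\]
\end{enumerate}
Here $n_1$ and $C_1$ depend only on $\underline d$ and on the data that determine $n_0$. The last error term is $O(1/n)$ if $E[\Bt^3]<\infty$.
\end{thm}

The proof is in Appendix~\ref{app:pareto}. Since the constants are uniform, (ii) applies also to a competitor $\phi$ that is tuned to $n$, provided that $J$ and $\gamma$ stay fixed.

\section{Concluding remarks}\label{sec:end}

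Dynamic pseudo-conservation requires neither exponential sizes, nor flushing, nor serial service of the tolerant class. Several questions remain. We have not shown that the rate $\Err_p(n)$ is optimal when $E[\Bt^{p+1}]=\infty$, and our constants are not uniform as the stability margin $\gamma$ vanishes. Theorem~\ref{thm:pareto} is confined to the product-form cases and to schedulers that select the sub-policy from the tolerant occupancy. For FCFS with general sizes, or for SRPT, Theorems~\ref{thm:tol} and~\ref{thm:eager} identify the limiting performance of each scheduler, but we do not determine the Pareto frontier.

\appendix

\section{Sample path coupling and the SFJ limit}\label{app:coupling}

Let $\F_p$ be the class of non-decreasing functions $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi(tx)\le t^p\varphi(x)$ for all $t\ge1$. When we use $\varphi(x)=x^{p-1}$, its value at $0$ is taken to be $0$ even if $p=1$.

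\subsection{Proof of Lemma~\ref{lem:G}}

The variable $G_1=nG$ is the busy period of an $M/G/\infty$ queue with arrival rate $\re$ and durations $X=\Be/c_{\min}$. We claim that
\begin{equation}\label{eq:Gphi}
E[G_1\varphi(G_1)]\le C\,E[\Be\varphi(\Be)]\qquad\text{for all }\varphi\in\F_p .
\end{equation}

Take this queue to be stationary, and let $\Gamma$ be the first time in $[0,\infty)$ at which it is empty. By the renewal reward theorem, and because $\varphi(tG_1)\ge t^p\varphi(G_1)$ for $t\le1$,
\[
E[\varphi(\Gamma)]=\re e^{-\theta}E\int_0^{G_1}\varphi(x)\,dx\ \ge\ \frac{\re e^{-\theta}}{p+1}E[G_1\varphi(G_1)].
\]

Put $t_{-1}=-\infty$ and $t_0=0$. For $k\ge1$, let $I_k$ be the largest residual duration at time $t_{k-1}$, or zero if the queue is then empty, and put $t_k=t_{k-1}+I_k$. The arrivals up to $t_{k-2}$ determine $t_{k-1}$, and every job present at $t_{k-1}$ arrived after $t_{k-2}$. Given the arrivals up to $t_{k-2}$, the residual durations at $t_{k-1}$ therefore form a Poisson process with intensity at most $\re P(X>x)\,dx$. So the conditional probability that $I_k>0$ is at most $1-e^{-\theta}$, and the conditional mean of $\varphi(I_k)$ is at most $\re E[X\varphi(X)]$.

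If $I_1,\dots,I_m>0$ and $I_{m+1}=0$, then $\Gamma=I_1+\dots+I_m$ and $\varphi(\Gamma)\le m^p\sum_{k\le m}\varphi(I_k)$. Successive conditioning gives
\[
E[\varphi(\Gamma)]\le\sum_{m\ge1}m^{p+1}(1-e^{-\theta})^{m-1}\re E[X\varphi(X)]\le C\,E[\Be\varphi(\Be)],
\]
which proves \eqref{eq:Gphi}. For $p=1$, the lemma is \eqref{eq:Gphi} with $\varphi(x)=\min(x/n,1)$. For $p\ge2$, the choice $\varphi(x)=x^{p-1}$ gives $nE[G^p]\le Cn^{1-p}\le C\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}

Define
\[
M(x)=E\int_0^\infty e^{-\lambda t}g(x+\Omega(t))\ind{t\text{ is clear}}\,dt ,\qquad x\ge0,
\]
so that $|M|\le1/\lambda$. We first show that
\begin{equation}\label{eq:Lip}
|M(x)-M(0)|\le Cx .
\end{equation}

\noindent\textbf{Coupling.} Let $R\le G$ be the increase of $\Omega$ over a covered period. The clear periods can be generated on the work axis from a Poisson process of rate $\re n$ with i.i.d.\ marks distributed as $(G,R)$. The position advances at unit speed until it meets a point $v$. It then resumes from $v+R$ after real time $G$, and the points in between are ignored.

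Take two independent marked Poisson processes on $[0,\infty)$. Use the first for a copy started at position $0$, and the second for a copy started at position $x$. Let $y$ be the first position in $[x,\infty)$ that lies in none of the intervals $[v,v+R)$ of either process, ignored points included. Then $y$ is a stopping time on the work axis.

The union of these intervals is the busy set of an initially empty $M/G/\infty$ queue with load $\theta'=2\re nE[R]\le2(e^\theta-1)$. By Wald's identity, the position at which its cumulative idle length first exceeds $x$ has mean $xe^{\theta'}$. This position is at least $y$, so $E[y]\le Cx$.

Each copy is at position $y$ at a clear time; call these real times $t_1$ and $t_2$. Each $t_i$ is at most $y$ plus the sum of the marks $G$ of process $i$ on $[0,y]$. By Wald's identity and \eqref{eq:EG}, $E[t_i]\le e^\theta E[y]$. Split the integrals that define $M(0)$ and $M(x)$ at $t_1$ and $t_2$. By the strong Markov property at $y$, the later parts have means $E[e^{-\lambda t_i}M(y)]$. Hence
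\[
|M(x)-M(0)|\le E[t_1+t_2]+\lambda^{-1}E\big|e^{-\lambda t_1}-e^{-\lambda t_2}\big|\le2E[t_1+t_2]\le Cx .
\]

\noindent\textbf{Cancellation.} At clear times, $\xi$ has a constant value $\xi_0$. Let $E^\circ$ refer to a covered period that starts at time $0$. Since $\xi$ has time average zero, the renewal reward theorem gives
\begin{equation}\label{eq:zero}
\xi_0+\re n\,E^\circ\!\int_0^G\xi(t)\,dt=0 .
\end{equation}
Covered periods start at rate $\re n$ during clear time, and each is independent of the past. By the compensation formula, the expectation in the lemma equals
\[
\xi_0M(0)+\re n\,E^\circ\!\int_0^Ge^{-\lambda t}M(\Omega(t))\xi(t)\,dt
=\re n\,E^\circ\!\int_0^G\big[e^{-\lambda t}M(\Omega(t))-M(0)\big]\xi(t)\,dt,
\]
where the equality uses \eqref{eq:zero}. By \eqref{eq:Lip}, $\Omega(t)\le t$ and $|M|\le1/\lambda$, the bracket is at most $C\min(t,1)$ in absolute value. Also $|\xi|\le1$. The whole expression is therefore bounded by $CnE[G\min(G,1)]$, and Lemma~\ref{lem:G} applies. \qed

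\section{Tolerant Performance}\label{app:tol}

\subsection{Proof of Lemma~\ref{lem:step}}

Let $j=N(z)$ and $a=\inf\{u:N(\psi_uz)<j\}$, with $a=\infty$ if $z=\emp$. Until time $\eta$, the eager class evolves as it does under sub-policy $j$ in isolation with the same input. Let $\Omega$ refer to that isolated system, which is independent of $A$. Then
\begin{equation}\label{eq:eta}
\{t<\eta\}=\{t<A,\ \Omega(t)<a\},\qquad Z(t)=\psi_{\Omega(t)}z\quad\text{for }t<\eta .
\end{equation}

\emph{Proof of (i).} Define the measure
\[
m(du)=E\int_0^\infty e^{-\lambda t}\ind{t\text{ is clear},\ \Omega(t)\in du}\,dt .
\]
Its total mass is at most $1/\lambda$. It is also bounded by Lebesgue measure, because $\Omega$ is non-decreasing and has slope one during clear periods.

If $H>0$, then almost surely $\eta$ lies in a covered period $[t,t+G)$ with $t<\eta$. In that case $H\le G$, and either $A\le t+G$ or $a-\Omega(t)\le G$. The compensation formula and Lemma~\ref{lem:G} give
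\begin{align*}
E_z[H^p]&\le\re n\int_{[0,a)}E\Big[G^p\big(\min(\lambda G,1)+\ind{a-u\le G}\big)\Big]m(du)\\
&\le2\re nE\big[G^p\min(G,1/\lambda)\big]\le C\delta .
\end{align*}
This holds in particular for $p=1$.

Let $\mathcal G$ be the $\sigma$-field generated by the entire eager input and by the tolerant input on $[0,\eta]$. Clear times depend only on the eager input, so $H$ is $\mathcal G$-measurable. Given $\mathcal G$, the variable $Q$ is a compound Poisson sum over an interval of length $H$. Its $p$th moment is a polynomial in $H$ of degree $p$ with no constant term. Thus
\begin{equation}\label{eq:Q}
P(Q>0\mid\mathcal G)\le\lambda H,\qquad E[Q^p\mid\mathcal G]\le C(H+H^p).
\end{equation}
It follows that $E_z[Q^p]\le C\delta$ and $E_z[\Xi^p]\le C$.

Finally, let $f(x)=x^p\min(\delta x,1)$, which belongs to $\F_{p+1}$. Then
\[
f(\Xi)\le5^{p+1}\big(f(2)+f(A)+f(B')+H^p+Q^p\big).
\]
The right side has mean at most $C(\delta+\Err_p(n))\le C\Err_p(n)$.

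\emph{Proof of (ii).} Service during $[0,\eta]$ changes $V$ by $\int_0^\eta s(t)DV(Z(t))\,dt$. A possible arrival at time $\eta$ contributes $E_z\int_0^\eta\lambda\I V(Z(t))\,dt$ in expectation. By \eqref{eq:eta}, the expectation in (ii) therefore equals
\[
E\int_0^\infty e^{-\lambda t}g(\Omega(t))(s(t)-\nu_j)\,dt,\qquad g(u)=DV(\psi_uz)\ind{u<a},
\]
computed in the isolated system. Now apply Lemma~\ref{lem:avg}.

\emph{Proof of (iii).} Put $v=w(Z(\eta))\le w(z)+1+B'$. On $[\eta,\sigma]$ we have $w(Z(t))\le v+Q$. We bound the change of $V$ using $|DV|\le w^p$ if $Q=0$, and using $|V|\le w^p$ otherwise. The random variable in (iii) is then at most
\[
Hv^p+2(v+Q)^p\ind{Q>0}+H(v+Q)^{p-1}\le C\big(v^p(H+\ind{Q>0})+H^p+Q^p\big).
\]
By \eqref{eq:Q}, $E_z[v^p\ind{Q>0}]\le\lambda E_z[v^pH]$. The variable $H$ is a function of $A$ and the eager input, so it is independent of $B'$. Hence $E_z[v^pH]\le Cw(z)^pE_z[H]$, and (i) completes the proof. \qed

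\subsection{Proof of Lemma~\ref{lem:lyap}}

List the residual sizes as $r_1\ge r_2\ge\cdots$, padded with zeros, and put $W_k=\sum_{i>k}r_i$ and $\alpha=2\lambda/\nu_*$. Define
\[
\Lambda=\sum_{i\ge1}f(r_i)+\sum_{k=0}^{J-1}m_k\big(1-e^{-\alpha W_k}\big),\qquad
f(r)=r+\sum_{i=1}^Ja_i(r-x_i)^+ .
\]
If $J=0$, this is $W$. Otherwise the constants are chosen for $i=J,J-1,\dots,1$ in turn. With $S_i=\sum_{k=i}^{J-1}m_k$, take
\[
a_i=\frac{1+\lambda S_i}{\nu_*},\qquad
x_i>0\ \text{ with }\ \lambda a_iE(\Bt-x_i)^+\le\frac\gamma J,\qquad
m_{i-1}=\Big(S_i+\frac1\lambda\Big)e^{\alpha Jx_i}.
\]
Then $\lambda E[f(\Bt)]\le\rt+\gamma$, and $\rt+\gamma\le1-\gamma$ by \textbf{S}. The function $\Lambda$ is non-decreasing and Lipschitz in each residual size, is at least $W$, and vanishes at $\emp$. This gives the bounds on $\Lambda$ and on its jumps.

Call $z\ne\emp$ \emph{smooth} if each map $u\mapsto r_i(\psi_uz)$ has a right derivative $-\omega_i$ at $0$. Then $\omega_i\ge0$, $\sum_i\omega_i=1$, and $\omega_i=0$ for $i>N(z)$. At a smooth state, let $D\Lambda$ be the right derivative of $\Lambda(\psi_uz)$ at $u=0$; it lies in $[-C,0]$.

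An arrival increases $1-e^{-\alpha W_k}$ by at most $e^{-\alpha W_k}$. Service at speed $\nu_N\ge\nu_*$ decreases it at a rate of at least $2\lambda e^{-\alpha W_k}\sum_{i>k}\omega_i$. Let $f'\ge1$ be the left derivative of $f$. Then $\A\Lambda\le\sum_{i\le N}\omega_i\Gamma_i$, where
\[
\Gamma_i=\rt+\gamma-\nu_Nf'(r_i)+\lambda\sum_{i\le k<J}m_ke^{-\alpha W_k}-\lambda\sum_{0\le k<\min(i,J)}m_ke^{-\alpha W_k}.
\]
We check that $\Gamma_i\le-\gamma$ for each $i\le N$.
\begin{itemize}
\item If $i>J$, then $N>J$ and the first sum is empty. So $\Gamma_i\le\rt+\gamma-\nu_N\le-\gamma$.
\item If $i\le J$ and $r_i>x_i$, then $\Gamma_i\le\rt+\gamma-\nu_*a_i+\lambda S_i=\rt+\gamma-1\le-\gamma$.
\item If $i\le J$ and $r_i\le x_i$, then $W_{i-1}\le Jx_i+W_J$, while $W_k\ge W_J$ for $k<J$. The two sums together contribute at most
\[
\lambda e^{-\alpha W_J}\big(S_i-m_{i-1}e^{-\alpha Jx_i}\big)=-e^{-\alpha W_J}.
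\]
If $N>J$, we conclude as in the first case. If $N\le J$, then $W_J=0$ and $\Gamma_i\le\rt+\gamma-1\le-\gamma$.
\end{itemize}

The ordered residual sizes are Lipschitz in $u$, so $\psi_uz$ is smooth for almost every $u<W(z)$. Put $D\Lambda(\emp)=0$. At the remaining states, let $D\Lambda$ be a negative constant large enough in absolute value that $\A\Lambda\le-\gamma$; this is possible because $\I\Lambda$ is bounded. That choice does not affect the integral identity in the definition of regularity. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}

\noindent\textbf{Linear drift.} Service does not increase $U$, and an arrival of size $b$ increases it by at most $C_0(1+b)$ for a constant $C_0$. Hence $U(Z_1)\le U(z)+\Delta$, where
\[
\Delta=\Lambda(Z(\eta))-\Lambda(z)+\kappa\big(2\cdot\ind{\eta=A}-1\big)+C_0Q,\qquad|\Delta|\le C\Xi .
\]
Let $z\ne\emp$. We have $P_z(\eta=A)=\lambda E_z[\eta]$. Apply Lemma~\ref{lem:step}(i)--(ii), with $p=1$, to a constant multiple of $\Lambda$. Together with Lemma~\ref{lem:lyap}, this gives
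\[
E_z[\Delta]\le-\gamma E_z[\eta]+2\kappa\lambda E_z[\eta]-\kappa+C\delta=-\kappa+C\delta .
\]
Choose $n_0$ so that the right side is at most $-\kappa/2$ for $n\ge n_0$. Summing over steps gives $E_z[\ell]\le2U(z)/\kappa$ for $z\ne\emp$, and then $E_\emp[\ell]\le1+CE_\emp[\Xi]\le C$.

\smallskip
\noindent\textbf{Convex drift.} For $\varphi\in\F_p$, put $\Phi(x)=\int_0^{x^+}\varphi$. For $x>0$, real $y$ and $0<h<1$,
\[
\Phi(x+y)-\Phi(x)-y\varphi(x)\le\big((1+h)^p-1\big)|y|\varphi(x)+(1+1/h)^p|y|\varphi(|y|).
\]
Indeed, if $|y|\le hx$, then $\varphi$ lies between $(1-h)^p\varphi(x)$ and $(1+h)^p\varphi(x)$ on the segment from $x$ to $x+y$. Otherwise the left side is at most $|y|\varphi(x+|y|)$, and $x+|y|\le(1+1/h)|y|$.

Take $x=U(z)$ and $y=\Delta$. Since $E_z|\Delta|\le C$, we can fix $h$ so that $((1+h)^p-1)E_z|\Delta|\le\kappa/4$ for all $z$. With $K_\varphi=\sup_zE_z[\Xi\varphi(\Xi)]$, we obtain
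\[
E_z[\Phi(U(Z_1))]\le\Phi(U(z))-\tfrac\kappa4\varphi(U(z))+CK_\varphi .
\]
This also holds at $z=\emp$, because $U(Z_1)\le C\Xi$ there. For a stopping time $\zeta\le\ell$, sum the inequality up to $\min(\zeta,m)$ and let $m\to\infty$. Fatou's lemma yields
\begin{equation}\label{eq:sum}
E_z[\Phi(U(Z_\zeta))]+\frac\kappa4E_z\sum_{k<\zeta}\varphi(U(Z_k))\le\Phi(U(z))+CK_\varphi E_z[\ell].
\end{equation}

\emph{Proof of (i).} Take $\varphi(x)=x^{p-1}$ and $\zeta=\ell$. Then $K_\varphi\le C$ by Lemma~\ref{lem:step}(i), and \eqref{eq:sum} gives $E_z\sum_{k<\ell}w(Z_k)^{p-1}\le Cw(z)^p$. By \eqref{eq:crude}, the integral of $w^{p-1}$ over the step that starts from $Z_k$ has conditional mean at most $Cw(Z_k)^{p-1}$. This proves (i). In the limit system, $H=Q=0$ and the expectation in Lemma~\ref{lem:step}(ii) is zero, so the same proof applies.

\emph{Proof of (ii).} Take $\varphi(x)=x^{p-1}\min(\delta x,1)$, $z=\emp$ and $\zeta=\ell'$. By Lemma~\ref{lem:step}(i), the right side of \eqref{eq:sum} is at most $C\Err_p(n)$. For $k<\ell'$, we have $\varphi(U(Z_k))=\delta U(Z_k)^p$. If $Z_{\ell'}\ne\emp$, then $x=U(Z_{\ell'})$ exceeds $1/\delta$, and $\Phi(x)\ge x\varphi(x)/(p+1)=x^p/(p+1)$. Finally, $w\le CU$ away from $\emp$, and the term $k=0$ in (ii) contributes $\delta\le C\Err_p(n)$. \qed

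\subsection{Proof of Theorem~\ref{thm:tol}}

Both systems regenerate at time $T$, and $1/\lambda\le E_\emp[T]\le C$ by Lemma~\ref{lem:drift}(i). The renewal reward theorem shows that $\pi^n$ and $\pi$ exist. By the same lemma, their moments of order $p-1$ are at most $C$. Let $|F(j)|\le(1+j)^{p-1}$, and put $\bar F=F-\sum_j\pi_jF(j)$. Then
\begin{equation}\label{eq:ratio}
\sum_j(\pi^n_j-\pi_j)F(j)=\frac1{E_\emp[T]}E_\emp\int_0^T\bar F(N(t))\,dt .
\end{equation}

\noindent\textbf{The Poisson equation.} With $E^\infty_z$ denoting expectation in the limit system, define
\[
V(z)=E_z^\infty\int_0^T\bar F(N(t))\,dt .
\]
Then $V(\emp)=0$ by the definition of $\bar F$, and $|V|\le Cw^p$ by Lemma~\ref{lem:drift}(i). For $0\le u\le W(z)$, let $j_u=N(\psi_uz)$ and $S(u)=\exp(-\int_0^u\lambda/\nu_{j_v}\,dv)$. Conditioning on the first arrival gives
\[
V(z)=\int_0^uS(v)\,\frac{\bar F(j_v)+\lambda E[V(\psi_vz\oplus\Bt)]}{\nu_{j_v}}\,dv+S(u)V(\psi_uz).
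\]
So $u\mapsto V(\psi_uz)$ is absolutely continuous on $[0,W(z)]$, and its derivative is almost everywhere $DV(\psi_uz)$, where
\[
DV:=-\big(\bar F(N)+\lambda\I V\big)/\nu_N .
\]
At the empty state, conditioning on the first arrival gives $0=\bar F(0)/\lambda+\I V(\emp)$, so $DV(\emp)=0$. Thus $V$ is regular, $\A V=-\bar F(N)$, and $|V|+|DV|\le Cw^p$. Lemma~\ref{lem:step}(ii)--(iii) now shows that, at scale $n$,
\begin{equation}\label{eq:onestep}
\Big|E_z\Big[V(Z_1)-V(z)+\int_0^\sigma\bar F(N(t))\,dt\Big]\Big|\le C\delta\,w(z)^p .
\end{equation}

\noindent\textbf{Summation.} Start from $\emp$ and sum \eqref{eq:onestep} over the steps $k<\ell'$. Sum and expectation may be exchanged, since $w(Z_k)\le C/\delta$ for these steps and $E_\emp[\ell']<\infty$. We obtain
\[
\Big|E_\emp\int_0^{\sigma_{\ell'}}\bar F(N(t))\,dt\Big|\le E_\emp|V(Z_{\ell'})|+C\delta\,E_\emp\sum_{k<\ell'}w(Z_k)^p .
\]
If $Z_{\ell'}=\emp$, then $V(Z_{\ell'})=0$ and $\sigma_{\ell'}=T$. Otherwise, Lemma~\ref{lem:drift}(i) bounds both $|V(Z_{\ell'})|$ and the conditional mean of $\int_{\sigma_{\ell'}}^T|\bar F(N(t))|\,dt$ by $Cw(Z_{\ell'})^p$. By Lemma~\ref{lem:drift}(ii), the quantity in \eqref{eq:ratio} is therefore at most $C\Err_p(n)$ in absolute value. Take $F(j)=(1+j)^{p-1}\operatorname{sgn}(\pi^n_j-\pi_j)$. \qed

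\section{Eager Performance}\label{app:eager}

\noindent\textbf{Proof of Theorem~\ref{thm:eager}:} Consider a regeneration cycle $[0,T]$. The expected number of eager arrivals in it is $\re nE_\emp[T]$, and the expected number refused is $\re nE_\emp\int_0^T\beta(t)\,dt$. The expected number of changes of $N$ is at most $2\lambda E_\emp[T]$, and by \textbf{E}.2 at most $1/c_{\min}$ jobs are dropped at each change. By the renewal reward theorem, $P_B^n$ exists and
\[
\Big|P_B^n-\sum_jP_{B_j}\pi_j^n\Big|\le\frac1{E_\emp[T]}\Big|E_\emp\int_0^T\big(\beta(t)-P_{B_{N(t)}}\big)dt\Big|+\frac{2\lambda}{c_{\min}\re n}.
\]
In one step, the part of the integral before $\eta$ has mean at most $C\delta$ in absolute value. This follows from \eqref{eq:eta} and Lemma~\ref{lem:avg} with $g(u)=\ind{u<a}$. The part after $\eta$ is bounded by $H$, whose mean is at most $C\delta$. Since $E_\emp[\ell]\le C$ and $E_\emp[T]\ge1/\lambda$, the right side above is at most $C\delta$. By Theorem~\ref{thm:tol} with $p=1$, replacing $\pi^n$ by $\pi$ costs at most $C\Err_1(n)$. \qed

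\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

For $k\in\{0,1\}$, let $\phi_k$ admit an eager job exactly when no other eager job is present and $N\le k$. An admitted job receives the whole server until it is complete, and tolerant jobs are served FCFS. Then $\nu_j=1$ for $j>k$, so our assumptions hold with $c_{\min}=1$, $J=k$ and $2\gamma=1-\rt$.

For $n\ge n_0$, let $q_j$ be the long-run fraction of time with $N=j$ and no eager job present. Eager services start at occupancy $j\le k$ at rate $\re nq_j$. The server is always either idle, serving a tolerant job, or serving an eager job. Hence
\begin{equation}\label{eq:time}
q_0+\rt+\re\sum_{j\le k}q_j=1 .
\end{equation}
During an eager service, $N$ grows as a Poisson process. Therefore
\[
\pi_0^n=yq_0,\qquad y=1+\frac{\re n}{\lambda}E\big[1-e^{-\lambda\Be/n}\big].
\]
The ratio of $e^{-x}-1+x$ to $x\min(x,1)$ lies between two positive constants for $x>0$, so
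\begin{equation}\label{eq:y}
1+\re-y\asymp\delta .
\end{equation}

\emph{Proof of (i).} Under $\phi_0$, \eqref{eq:time} gives $q_0=(1-\rt)/(1+\re)$. The limit system is an ordinary $M/G/1$ queue, with $\pi_0=1-\rt$. So $\pi_0-\pi_0^n=q_0(1+\re-y)\asymp\delta$.

\emph{Proof of (ii).} Count only the time spent in eager services. By Jensen's inequality,
\[
\sum_jj^{p-1}\pi_j^n\ge\re nq_0\,E\int_0^{\Be/n}(\lambda t)^{p-1}dt=\infty .
\]

\emph{Proof of (iii).} With exponential tolerant sizes, equating the rates of crossing between $j-1$ and $j$ gives $q_j=\rt\pi^n_{j-1}$ for $j\ge1$. In particular $q_1=\rt yq_0$, and \eqref{eq:time} yields
\[
q_0=\frac{1-\rt}{1+\re+\re\rt y},\qquad 1-P_B^n=q_0+q_1=\frac{(1-\rt)(1+\rt y)}{1+\re+\re\rt y}.
\]
The last expression has a strictly positive derivative in $y$. Since $P_B^n\to P_B^\infty$, \eqref{eq:y} gives $P_B^n-P_B^\infty\asymp\delta$.

Now suppose that $E[\Be^2]<\infty$, and put $b=\re\lambda E[\Be^2]/2$, so that $n(1+\re-y)\to b$. By Theorem~\ref{thm:tol}, $E^n[N]$ is finite and tends to $E^\infty[N]$. Time with no eager job present contributes $\sum_jjq_j=\rt(E^n[N]+1)$ to this mean. Eager services contribute $\re q_1+b(q_0+q_1)/n$. Thus
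\[
(1-\rt)E^n[N]=\rt+\re\rt\pi_0^n+b(q_0+q_1)/n .
\]
Let $\bar q_0$ and $\bar q_1$ be the limits of $q_0$ and $q_1$. At $y=1+\re$, the derivative of $\pi_0^n=yq_0$ with respect to $y$ is $\bar q_0/(1+\re\rt)$. Consequently
\[
n(1-\rt)\big(E^n[N]-E^\infty[N]\big)\longrightarrow b\Big(\bar q_1+\frac{\bar q_0}{1+\re\rt}\Big)>0 .
\]
This proves (iii). \qed

\section{Proofs for the Pareto frontier}\label{app:pareto}

\noindent\textbf{Proof of Theorem~\ref{thm:pareto}:} Write $\nu(d)=1-\re(1-d)$. Since $\phi$ satisfies \textbf{S}, we have $\nu(\bar d)\ge\rt+2\gamma$. Starred quantities refer to $\phi^*$.

\emph{Proof of (i).} By \eqref{eq:product}, $\sum_{j\ge1}\pi_j\nu_j=\rt$. Hence
\begin{equation}\label{eq:cons}
1-\re(1-P_B^\infty)=\rt+\pi_0\nu_0 ,
\end{equation}
a reduction also used in the proof of \cite[Theorem 6]{CKN}.

Move through the threshold policies by lowering $d$ from $\bar d$ to $\underline d$ for $L=1,2,\dots$ in turn; the policies $(L,\underline d)$ and $(L+1,\bar d)$ have the same speeds. Along this path, $\sum_jh_j$ is continuous and non-decreasing. It starts at its least value over all policies and tends to its greatest value, $\sum_j(\rt/\nu(\underline d))^j$. If that value is finite, it is attained at $L=\infty$. So some threshold scheduler $\phi^*$ has $\pi_0^*=\pi_0$. Since $\nu_0^*=\nu(\underline d)\le\nu_0$, equation \eqref{eq:cons} gives $P_B^\infty(\phi^*)\le P_B^\infty(\phi)$.

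The ratio $\pi^*_j/\pi_j=\prod_{i=1}^j\nu_i/\nu_i^*$ equals one at $j=0$. Its factors are at least one for $i<L$ and at most one for $i>L$. So $\pi^*_j-\pi_j$ changes sign at most once, from positive to negative. This implies the stochastic order.

\emph{Proof of (ii).} We check that $\phi^*$ satisfies \textbf{S} with constants independent of $\phi$. If $\nu(\underline d)>\rt$, every threshold policy satisfies \textbf{S} with $J=0$ and $2\gamma=\nu(\underline d)-\rt$. Otherwise $h_j^*\ge1$ for $j<L$, and therefore
\[
L\le\sum_jh_j^*=\sum_jh_j\le C .
\]
The last bound follows from \textbf{S} for $\phi$ and from $\nu_j\ge\nu_*$. In this case $\phi^*$ satisfies \textbf{S} with the same $\gamma$ and a bounded $J$.

Now apply Theorem~\ref{thm:tol} with $p=2$ and Theorem~\ref{thm:eager} to both $\phi$ and $\phi^*$. Combining these bounds with (i) and with $\Err_1(n)\le C/n$ proves (ii). \qed

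\end{document}
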